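# Particle-based Variational Inference with Neural Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned functional gradient flow (PFG) moves particles along the member of a function class that best fits the Wasserstein gradient of the KL divergence. Its known exponential convergence assumes that this fit is accurate, while implementations use a network of fixed size. We determine when a fixed architecture gives an exponential rate valid for all initial densities. Under mild regularity, this happens exactly when the dimension is one and $J=\int F(1-F)/p_*$ is finite, where $F$ is the distribution function of the target $p_*$. A single neuron is then enough. Otherwise, and in particular for every Gaussian target, the flow can stall for an arbitrarily long time. For log-concave targets on the line with log-Sobolev constant $\mu$, ReLU networks of width $m$ have optimal rate $\min\{\mu,m/J\}$ up to universal constants. In dimension $d\ge3$, keeping a constant rate over smooth densities down to KL divergence $\varepsilon$ requires pseudo-dimension $\varepsilon^{-(d-2)/4}$ up to logarithms, and a network of that size suffices.

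## 1 Introduction

Particle-based variational inference samples from a density $p_*=e^{-U}$ on $\mathbb R^d$ by transporting particles along a velocity field $g_t$. Their density $p_t$ and its KL divergence from $p_*$ evolve by

$$
\partial_tp_t=-\nabla\cdot(p_tg_t),\qquad \frac{d}{dt}\mathrm{KL}(p_t)=-\mathbf E_{p_t}[\nabla\cdot g_t-g_t\cdot\nabla U]. \tag{1}
$$

The PFG method of Dong, Wang, Lin and Zhang (2023) chooses $g_t$ from a class $\mathcal F$ by minimizing

$$
\mathcal L_p(f)=\tfrac12\mathbf E_p[f^\top Hf]-\mathbf E_p[\nabla\cdot f-f\cdot\nabla U] \tag{2}
$$

at $p=p_t$, where $H$ is a positive definite preconditioner. They prove exponential decay of the KL divergence for log-Sobolev targets. This is a main theoretical advantage of PFG over Stein variational gradient descent (SVGD).

Their proof assumes that $\mathcal F$ approximates the preconditioned Wasserstein gradient with a fixed relative error at all times. Universal approximation supports this assumption if the network may depend on the density being fitted. The algorithm, however, keeps one architecture throughout. We therefore ask: *for which targets does a network of fixed size give exponential convergence, and how does the rate depend on its size?*

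Approximation theory does not answer this question. A network can miss almost all of the gradient and still dissipate a fixed fraction of the KL divergence.

**Contributions.** We characterize the targets for which some fixed architecture has a positive rate, and show that one neuron works whenever any architecture does (Theorem 1). On the line we find the dependence on the width up to universal constants (Theorem 2). In dimension $d\ge3$ we find, up to logarithms, the size needed to sustain a constant rate down to a given accuracy (Theorem 3). None of these results assumes that the network approximates the gradient. Like the convergence theorem of Dong et al., they concern continuous time and infinitely many particles.

## 2 Analysis

**Notations.** We write $\rho=p/p_*$, and $p(B)$ for the mass of a set $B$. The norm and inner product of $L^2(p)$ are $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle_p$, and a subscript $*$ refers to $p_*$. The relative Fisher information is $\mathrm{FI}(p)=\|\nabla\ln\rho\|_p^2$. The set $\mathcal P$ consists of the densities $p\ne p_*$ with $\rho$ positive and locally Lipschitz and with $\mathrm{KL}(p),\mathrm{FI}(p)<\infty$. The log-Sobolev constant $\mu$ is the largest number with $\mathrm{FI}\ge2\mu\,\mathrm{KL}$ on $\mathcal P$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

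All classes $\mathcal F$ are closed under scalar multiplication. We take $H=I$, since a general $H$ changes the rates below by a factor between the extreme eigenvalues of $H^{-1}$. Define the *dissipation* and the *rate* of $\mathcal F$ by

$$
D_{\mathcal F}(p)=\sup_{f\in\mathcal F,\ 0<\|f\|_p<\infty}\frac{\langle f,\nabla\ln\rho\rangle_p^2}{\|f\|_p^2},\qquad
\lambda(\mathcal F)=\inf_{p\in\mathcal P}\frac{D_{\mathcal F}(p)}{\mathrm{KL}(p)}.
$$

After integration by parts, (2) reads $\frac12\|f\|_p^2+\langle f,\nabla\ln\rho\rangle_p$. Its infimum is $-D_{\mathcal F}(p)/2$, and an exact minimizer gives $\frac d{dt}\mathrm{KL}=-D_{\mathcal F}$. Thus $\lambda(\mathcal F)$ is the best constant in the inequality $\frac d{dt}\mathrm{KL}\le-\lambda\,\mathrm{KL}$ for PFG, and $\lambda(\mathcal F)\le2\mu$. If training attains only a fraction $\alpha$ of the optimal loss, solutions of (1) in $\mathcal P$ still satisfy

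$$
\mathrm{KL}(p_t)\le e^{-\alpha\lambda(\mathcal F)t/2}\,\mathrm{KL}(p_0). \tag{3}
$$

**Example 1.** A linearized calculation suggests the answer. Suppose $-\Delta+\nabla U\cdot\nabla$ has orthonormal eigenfunctions $\psi_k$ with nonzero eigenvalues $\ell_k$. Let $\mathcal F$ consist of the multiples of single fields $\nabla\psi_k$. For $\rho=1+\sum c_k\psi_k$ near $1$, we have $\mathrm{KL}\approx\frac12\sum c_k^2$ and $D_{\mathcal F}\approx\max_k\ell_kc_k^2$. The worst ratio is $2/\sum_k\ell_k^{-1}$, so the trace of the inverse generator replaces the inverse spectral gap. This trace is infinite for $d\ge2$. On the line it equals

$$
J=\int_{\mathbb R}\frac{F(x)(1-F(x))}{p_*(x)}\,dx,\qquad F(x)=p_*((-\infty,x]).
$$

The example is only motivation, and no proof uses it.

### 2.1 Architectures and trajectories

Call a function *tame* if it is definable in the real field with exponentiation. This includes every function built in finitely many steps from arithmetic, $\exp$, $\ln$ and $\max$. A *fixed architecture* is a class $\{f_\theta:\theta\in\mathbb R^N\}$ for which $(\theta,x)\mapsto f_\theta(x)$ is tame. Networks of any given width and depth with logistic, tanh, softplus or ReLU units qualify, with no bound on the weights. On the line we use

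$$
\mathcal S_m=\Big\{\sum_{j=1}^m\frac{a_j}{1+e^{v_jx+b_j}}\Big\},\qquad
\mathcal R_m=\Big\{\sum_{j=1}^ma_j(v_jx+b_j)_+\Big\}.
$$

We say that $\mathcal F$ has pseudo-dimension at most $V\ge1$ if the subgraphs of each coordinate of its members have VC dimension at most $V$.

Our negative results do not depend on the optimizer. A *descent trajectory* is a weakly continuous curve of densities that solves the continuity equation in the sense of distributions, with $g_t\in\mathcal F$, and satisfies

$$
\mathrm{KL}(p_t)+\frac12\int_0^t\|g_s\|_{p_s}^2\,ds\le\mathrm{KL}(p_0)\qquad\text{for all }t. \tag{4}
$$

By (1), this holds whenever the trained network has a loss no larger than that of the zero field. Arbitrarily fast changes of the weights are allowed.

### 2.2 Convergence analysis

**Stalling.** Let $[f]_M$ be $f$ with each coordinate clipped to $[-M,M]$, and let $\bar{\mathcal F}=\{[f]_M:f\in\mathcal F,\ M>0\}$. The quantity

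$$
S(h)=\sup\{|\langle f,\nabla h\rangle_*|:f\in\bar{\mathcal F},\ \|f\|_*\le1\}
$$

measures how well the class detects a perturbation $h$. It also controls the nonlinear flow.

**Proposition 1.** *Let $h\ne0$ be Lipschitz and compactly supported, with $|h|\le1/4$.*

*(a) The density $p=(1+h-\mathbf E_*h)p_*$ satisfies $\mathrm{KL}(p)\asymp\mathrm{Var}_*h$ and $D_{\mathcal F}(p)\le2S(h)^2$.*

*(b) The density $p_0\propto e^hp_*$ satisfies $\mathrm{KL}(p_0)\asymp\mathrm{Var}_*h$, and every descent trajectory from $p_0$ satisfies*

$$
\mathrm{KL}(p_0)-\mathrm{KL}(p_T)\le C_d\,T\big(S(h)^2+\|\nabla h\|_\infty^2\,\mathrm{KL}(p_0)\big).
$$

**A log-Sobolev inequality for step functions.** For a continuous density $p$ on the line, put

$$
\nu([a,b])=p(b)-p(a)+\int_a^bU'p .
$$

For $p\in\mathcal P$ this equals $\int_a^b\rho'p_*$, which also defines $\nu$ on half-lines. The Fisher information is the supremum of $\sum_i\nu(I_i)^2/p(I_i)$ over all finite families of disjoint intervals. The next result shows that a bounded number of intervals already controls the entropy. We read $0/0$ as $0$.

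**Proposition 2.** *Let $U\in C^1(\mathbb R)$ be convex with $J<\infty$, and let $p$ be a continuous density. Suppose that one of the following holds.*

*(i) $\sum_i\nu(I_i)^2/p(I_i)\le D$ for every family of at most $r$ compact intervals with disjoint interiors.*

*(ii) $r=1$, $p\in\mathcal P$, and $\nu(I)^2\le D\,p(I)$ for every half-line $I$.*

*Then, with a universal constant $C$,*

$$
\mathrm{KL}(p)\le C\big(\min\{1/\mu,J\}+J/r\big)D .
$$

These two propositions lead to the characterization.

**Theorem 1.** *Let $U\in C^2(\mathbb R^d)$ and $\mu>0$. If $d=1$, assume that $U$ is tame.*

*(a) If $d=1$ and $J<\infty$, then a single neuron has a positive rate: $\lambda(\mathcal S_1)>0$.*

*(b) In every other case, $\lambda(\mathcal F)=0$ for every fixed architecture $\mathcal F$. Moreover, for all $T,\delta>0$ there is $p_0\in\mathcal P$ with $|\ln(p_0/p_*)|\le\delta$ such that every descent trajectory from $p_0$ satisfies*

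$$
\mathrm{KL}(p_T)\ge(1-\delta)\,\mathrm{KL}(p_0).
$$

*For $d\ge2$, part (b) holds for every class of finite pseudo-dimension.*

For example, one neuron suffices for $p_*\propto e^{-x^4}$, whereas no fixed architecture suffices for $p_*\propto e^{-x^2}$.

**Remark.** If $U'$ is Lipschitz, then $(1-F(x))/p_*(x)\ge c/(1+x)$ for $x\ge0$, so $J=\infty$. The smooth targets considered by Dong et al. thus fall under (b), subject to tameness when $d=1$. Their theorem is not contradicted. Its approximation assumption says that $D_{\mathcal F}\ge(1-\epsilon)\mathrm{FI}$ along the trajectory, and a fixed architecture cannot provide this for all initial densities. Indeed, (13) below gives $\inf_{\mathcal P}D_{\mathcal F}/\mathrm{FI}=0$ even in case (a).

## 3 Convergence Rate and Network Size

### 3.1 Width on the line

**Theorem 2.** *There are universal constants $c,C$ such that the following holds for every log-concave target with $U\in C^1(\mathbb R)$.*

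*(a) For all $m\ge2$,*

$$
c\min\{\mu,m/J\}\le\lambda(\mathcal R_m)\le C\min\{\mu,m/J\}.
$$

*The lower bound also holds for $\mathcal S_m$, for all $m\ge1$.*

*(b) Let $m\ge4$. From every $p_0$ with finite KL divergence there is a descent trajectory in $\mathcal R_m$ with $\mathrm{KL}(p_t)\le e^{-c\min\{\mu,m/J\}t}\,\mathrm{KL}(p_0)$ for all $t\ge0$.*

The rate grows linearly in the width until $m\asymp\mu J$, where it reaches the order of the Langevin rate. For $p_*\propto e^{-|x|^{2+\delta}}$ with $0<\delta\le1$, it is of order $\min\{1,m\delta\}$.

### 3.2 Size in higher dimensions

For $d\ge2$ the network must grow with the desired accuracy. Let $\mathcal P_{\rm sm}$ consist of the densities with $\rho\in C^2$, $|\rho-1|\le\frac12$, $|\nabla\rho|\le1$ and $\|\nabla^2\rho\|\le1$. The rate down to accuracy $\varepsilon$ is

$$
\lambda_\varepsilon(\mathcal F)=\inf\{D_{\mathcal F}(p)/\mathrm{KL}(p):p\in\mathcal P_{\rm sm},\ \mathrm{KL}(p)\ge\varepsilon\}.
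$$

Consider the ReLU architecture with two hidden layers

$$
\mathcal B_m=\Big\{\sum_{i=1}^ma_i\Big(1-\sum_{l=1}^{2d}(v_{il}\cdot x+b_{il})_+\Big)_+:\ a_i,v_{il}\in\mathbb R^d,\ b_{il}\in\mathbb R\Big\}.
$$

It has $O_d(m)$ parameters and pseudo-dimension $O_d(m\ln(2m))$ (Bartlett et al., 2019).

**Theorem 3.** *Let $d\ge3$, let $U\in C^2$ have bounded Hessian, and let $\mu>0$. Let $\mathcal F$ have pseudo-dimension at most $V$. With constants depending only on $p_*$, and for $\varepsilon\le c$:*

*(a) $\lambda_\varepsilon(\mathcal F)\le C\,V\varepsilon^{(d-2)/4}\ln(1/\varepsilon)$.*

*(b) $\lambda_\varepsilon(\mathcal B_m)\ge c\min\{1,\ m\,\varepsilon^{(d-2)/4}\ln^{-d/2}(1/\varepsilon)\}$.*

*(c) For every $T\ge2$ there is $p_0\in\mathcal P_{\rm sm}$ such that every descent trajectory in $\mathcal F$ from $p_0$ satisfies*

$$
\mathrm{KL}(p_T)\ge c\,\big(VT\ln(VT)\big)^{-\max\{4,d\}/(d-2)}.
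$$

By (a) and (b), the size needed for a constant rate is $\varepsilon^{-(d-2)/4}$ up to logarithms. The densities used for (a) also show that approximating the gradient to a fixed relative error requires $V\ge c\,\varepsilon^{-d/4}/\ln(1/\varepsilon)$. An analysis through approximation therefore overstates the size by a factor of about $\varepsilon^{-1/2}$.

### 3.3 Comparison with SVGD

Regular translation-invariant kernels do not give SVGD a uniform exponential rate (Duncan et al., 2023). Theorem 1 shows that a fixed network has the same limitation outside case (a).

There is still a quantitative gain. For Riesz kernels of order $s>1$ on the torus and densities bounded in $H^2$, Chizat et al. (2026) bound the SVGD dissipation below by $c\,\mathrm{KL}^{1+(s-1)/2}$. Theorem 3 gives the exponent $1+(d-2)/4$, which corresponds to $s=d/2$. Continuous Riesz kernels have $s>d/2$. In this sense a fixed network attains the limiting exponent of continuous kernels, and it remains subject to the curse of dimensionality.

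## 4 Related Works

**Neural velocity fields.** Grathwohl et al. (2020) use (2) with $H=I$ as a discrepancy, and di Langosco et al. (2021) use it for sampling. Cheng et al. (2023) extend PFG to convex regularizers and discrete time, under an assumed bound on the estimation error. Ilin et al. (2025) prove exponential decay for score-based transport, assuming a small initial loss, a generalization bound and a lower bound on the neural tangent kernel. These guarantees are conditional on an accurate fit. We know of no earlier determination of the rate of a fixed architecture.

**Stein log-Sobolev inequalities.** Duncan et al. (2023) introduced the kernel analogue of $\lambda(\mathcal F)>0$ and studied it by linearization. Carrillo et al. (2024) proved it in every dimension for exponentially weighted kernels, which are singular when $d\ge2$. Chizat et al. (2026) obtained local polynomial rates for Riesz kernels. These dissipations are quadratic forms and can be treated by Fourier analysis. Ours is a supremum over a nonlinear family.

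**The constant $J$.** This is the functional $J_2$ of Bobkov and Ledoux (2019). It is also Kemeny's constant of the Langevin diffusion (Pinsky, 2019), and its spectral expression is the eigentime identity (Cheng and Mao, 2015). In finite dimensions, the harmonic sum in Example 1 appears in the analysis of greedy coordinate descent by Nutini et al. (2015).

**Techniques.** Hardy-type arguments for entropy on the line go back to Bobkov and Götze (1999). Signed bumps are a standard obstruction for classes of finite pseudo-dimension (Maiorov and Ratsaby, 1999). Wojtowytsch and E (2020) prove slow training by bounding the length of a gradient flow through its energy. We use the same idea in Proposition 1(b).

## 5 Conclusion

A fixed network gives PFG a uniform exponential rate only for one-dimensional targets with $J<\infty$, and one neuron then suffices. We also determined how the rate depends on network size, on the line and for $d\ge3$.

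Several questions remain open. The stalling densities depend on the horizon $T$, so we do not determine the asymptotic rate from a single initial density. Along trajectories that stay in $\mathcal P_{\rm sm}$ and attain a fixed fraction of the optimal loss, Theorem 3(b) gives decay $T^{-4/(d-2)}$ up to logarithms. Part (c) matches this exponent only for $d=3,4$. Finally, (3) is an a priori estimate. Theorem 2(b) constructs trajectories with the stated rate, but we do not prove well-posedness of the flow driven by exact minimizers.

## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
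- S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS*, 2019.
- J. A. Carrillo, J. Skrzeczkowski, J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.
- L.-J. Cheng, Y.-H. Mao. Eigentime identity for one-dimensional diffusion processes. *J. Appl. Probab.*, 2015.
- Z. Cheng, S. Zhang, L. Yu, C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. *NeurIPS*, 2023.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
- L. di Langosco, V. Fortuin, H. Strathmann. Neural variational gradient descent. Preprint, 2021.
- H. Dong, X. Wang, Y. Lin, T. Zhang. Particle-based variational inference with preconditioned functional gradient flow. *ICLR*, 2023. arXiv:2211.13954.
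- L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge, 1998.
- A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. *JMLR*, 2023.
- W. Grathwohl, K.-C. Wang, J.-H. Jacobsen, D. Duvenaud, R. Zemel. Learning the Stein discrepancy for training and evaluating energy-based models without sampling. *ICML*, 2020.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- V. Ilin, P. Sushko, J. Hu. Score-based deterministic density sampling. arXiv:2504.18130, 2025.
- M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.
- V. Maiorov, J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.*, 1999.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.
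- R. Pinsky. Kemeny's constant for one-dimensional diffusions. *Electron. Commun. Probab.*, 2019.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.
- S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Trans. Artif. Intell.*, 2020.

## A Proofs

We use three standard facts (Bakry et al., 2014). If $\mu>0$, then $\mathrm{Var}_*u\le\mu^{-1}\|\nabla u\|_*^2$. If $\mu>0$, then $p_*$ has sub-Gaussian tails. If two reference densities have ratio bounded above and below, their entropy functionals are comparable, and so are their variances (Holley–Stroock).

### A.1 Proof of Proposition 1

In both parts, $\rho$ takes values in $[\frac12,2]$ and is a bi-Lipschitz function of $h$ with universal constants. Hence $\mathrm{KL}\asymp\mathrm{Var}_*\rho\asymp\mathrm{Var}_*h$.

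(a) We have $\langle f,\nabla\ln\rho\rangle_p=\langle f,\nabla h\rangle_*$ and $\|f\|_p^2\ge\frac12\|f\|_*^2$. Apply the definition of $S(h)$ to $[f]_M$ and let $M\to\infty$. Here $\bar{\mathcal F}$ is closed under positive scaling, because $a[f]_M=[af]_{aM}$.

(b) Put $\eta=\mathrm{KL}(p_0)^{1/2}$ and fix $p=p_t$. By (4), $\int(\sqrt p-\sqrt{p_*})^2\le\mathrm{KL}(p)\le\eta^2$. Take $f\in\mathcal F$ with $\|f\|_p=1$, and let $\bar f=[f]_{1/\eta}$. Then $|f-\bar f|\le\eta|f|^2$ and $|\bar f|\le\sqrt d/\eta$. The triangle and Cauchy–Schwarz inequalities give

$$
\mathbf E_p|f-\bar f|\le\eta,\qquad\|\bar f\|_*\le1+\sqrt d,\qquad
\int|\bar f|\,|p-p_*|\le\eta\,(\|\bar f\|_p+\|\bar f\|_*).
$$

Replace $f$ by $\bar f$, and then $p$ by $p_*$. By homogeneity, every $f\in\mathcal F\cap L^2(p)$ satisfies

$$
|\langle f,\nabla h\rangle_p|\le K\|f\|_p,\qquad K=(3+\sqrt d)\big(S(h)+\eta\|\nabla h\|_\infty\big).
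$$

The Gibbs variational principle gives $\mathrm{KL}(p_T)\ge\mathbf E_{p_T}h-\ln\mathbf E_*e^h$, with equality at $T=0$. So $\Delta=\mathrm{KL}(p_0)-\mathrm{KL}(p_T)$ satisfies

$$
\Delta\le\mathbf E_{p_0}h-\mathbf E_{p_T}h=-\int_0^T\langle g_t,\nabla h\rangle_{p_t}dt\le K\sqrt{2T\Delta},
$$

where the last step uses (4). Thus $\Delta\le2TK^2$. ∎

### A.2 Proof of Proposition 2

All constants here are universal. Translate so that $U$ is minimal at $0$. We describe the right half-line. The left one is treated symmetrically, and global sums include both sides.

**Step 1: level cells.** Let $x_0=0$, and for $k\ge1$ let $x_k>0$ solve $U(x_k)=U(0)+k$. Put

$$
B_k=[x_k,x_{k+1}],\qquad w_k=x_{k+1}-x_k,\qquad\pi_k=p_*(B_k).
$$

By convexity, $w_k$ is nonincreasing and $U'\ge1/w_k$ on $[x_{k+1},\infty)$. Also $\pi_k\asymp p_*(0)e^{-k}w_k$. If $W$ is the larger of the two values of $w_0$, summing gives $p_*(0)W\asymp1$. We claim that, whether or not $J$ is finite,

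$$
J\asymp\sum_kw_k^2,\qquad\kappa:=\sup_k(k+1)w_k^2\le C\min\{1/\mu,J\}. \tag{5}
$$

On $B_k$ we have $c(x_{k+1}-x)\le(1-F(x))/p_*(x)\le Cw_k$, and the mirror statement holds on the left. This gives $J\le C\sum w_k^2$. For the converse, say $W$ belongs to the right side. Then $F\ge c$ on $[W/2,\infty)$ and $1-F\ge c$ on $(-\infty,0]$. Integrating over these two sets gives $J\ge c\sum w_k^2$.

Monotonicity gives $\kappa\le\sum w_k^2$. For $k\ge1$, consider $u=\min\{1,(x-x_k)_+/w_k\}$. It has $\mathbf E_*u'^2=\pi_k/w_k^2$ and $\mathbf E_*u^2\ge c\pi_k$. Its support has mass at most $e^{-k}$, since $U(x_k+y)\ge U(y)+k$ for $y\ge0$. Jensen's inequality then gives $\mathrm{Ent}_*(u^2)\ge k\,\mathbf E_*u^2$, so the log-Sobolev inequality yields $kw_k^2\le C/\mu$. Finally, $p_*\le C/W$ implies $cW^2\le\mathrm{Var}_*(x)\le1/\mu$. This proves (5).

It now suffices to show $\mathrm{KL}(p)\le C\Gamma$, where $\Gamma=(\kappa+J/r)D$.

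**Step 2: local estimates.** For an interval $B$, put $\gamma(B)=\sup_{I\subset B}\nu(I)^2/p(I)$ in case (i), and $\gamma(B)=D$ in case (ii). For intervals $I_i$ with disjoint interiors and weights $b_i\ge0$,

$$
\sum_ib_i\gamma(I_i)\le D\Big(\sup_ib_i+\frac1r\sum_ib_i\Big). \tag{6}
$$

Indeed, fewer than $r$ of the numbers $\gamma(I_i)$ exceed $D/r$, and those have sum at most $D$.

Let $a<b$ and $U'(a)>0$. Then $\nu([a,b])\ge U'(a)p([a,b])-p(a)$. Combining this with $\nu^2\le\gamma p$ and Young's inequality gives

$$
p([a,b])\le\frac{\gamma([a,b])}{U'(a)^2}+\frac{2p(a)}{U'(a)}. \tag{7}
$$

In case (ii) we apply this argument with $b=\infty$, which implies (7) for every $b$.

Put $\phi=\sqrt\rho$ and $\delta_k^2=w_k^2\gamma(B_k)/\pi_k$. We next show

$$
\operatorname{osc}_{B_k}\phi\le C\delta_k. \tag{8}
$$

For $[a,b]\subset B_k$, Fubini's theorem gives

$$
\rho(b)-\rho(a)=e^{U(a)}\nu([a,b])+\int_a^b(e^U)'(y)\,\nu([y,b])\,dy .
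$$

Since $e^U$ is monotone on $B_k$, it follows that $\operatorname{osc}_{B_k}\rho\le C(w_k/\pi_k)\sup_{I\subset B_k}|\nu(I)|$. Let $\bar\rho=\max_{B_k}\rho$. Because $\operatorname{osc}\phi\le\operatorname{osc}\rho/\sqrt{\bar\rho}$, it is enough to have $\nu(I)^2\le C\gamma(B_k)\pi_k\bar\rho$ for $I\subset B_k$. In case (i) this holds by definition.

In case (ii), if $\pi_k\bar\rho\le Dw_k^2$, then $\operatorname{osc}\phi\le\sqrt{\bar\rho}\le\delta_k$ directly. Otherwise (7) at $a=x_{k+1}$ gives

$$
p([x_k,\infty))\le\pi_k\bar\rho+Dw_k^2+2w_kp(x_{k+1})\le4\pi_k\bar\rho .
$$

Writing $I$ as a difference of two half-lines then gives $\nu(I)^2\le16D\pi_k\bar\rho$. This proves (8).

**Step 3: Hellinger and uniform bounds.** For $j\le k$ and $x\in B_k$, we have $\pi_k\le Ce^{j-k}\pi_j$ and $p_*(x)\le Ce^{j-k}\pi_j/w_j$. By the first bound, (8), Young's convolution inequality and (6),

$$
\|\phi-\phi(0)\|_*^2\le C\sum_k\Big(\sum_{j\le k}e^{(j-k)/2}w_j\sqrt{\gamma(B_j)}\Big)^2\le C\sum_jw_j^2\gamma(B_j)\le C\Gamma .
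$$

Since $\|\phi\|_*=1$, also $|\phi(0)-1|^2\le C\Gamma$. Using $\rho\le C(\phi-1)^2$ on $\{\rho\ge2\}$, we obtain

$$
\|\phi-1\|_*^2\le C\Gamma,\qquad p(\{\rho\ge2\})\le C\Gamma. \tag{9}
$$

The second bound and (8) give, for $x\in B_k$ and $x_l\le y\le x$ with $l\le k$,

$$
p_*(x)\,(\phi(x)-\phi(y))^2\le Cw_l\max_{l\le j\le k}\gamma(B_j). \tag{10}
$$

Taking $y=0$ yields $\sup p\le2\phi(0)^2p_*(0)+CWD\le Cp_*(0)(1+\Gamma)$.

Let $O=\{\rho>4\}$. Outside $O$, we have $\rho\ln\rho-\rho+1\le9(\phi-1)^2$. On $O$, write $\ln\rho=\ln(p/p_*(0))+U-U(0)$. The first term is at most $C+\Gamma$, and $p(O)\le\min\{1,C\Gamma\}$. Hence

$$
\mathrm{KL}(p)\le C\Gamma+\int_O(U-U(0))\,p. \tag{11}
$$

**Step 4: the tails.** Let $K_i=[x_{2^i},x_{2^{i+1}}]$ for $i\ge0$. For $i\ge1$, put $Y_i=K_{i-1}\cup K_i$ and $\omega_i=w_{2^{i-1}-1}$, so that $U'\ge1/\omega_i$ on $Y_i$. We claim that

$$
p(O\cap K_i)\le C\omega_i^2\gamma(Y_i)+2^{2-i}\,p(K_{i-1}\cap\{\rho\ge2\}). \tag{12}
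$$

Suppose first that $\rho\ge2$ throughout $K_{i-1}$. Since $\int_{K_{i-1}}U'=2^{i-1}$, some $a\in K_{i-1}$ satisfies $p(a)/U'(a)\le2^{1-i}p(K_{i-1})$. Applying (7) to $[a,x_{2^{i+1}}]$ gives (12).

Suppose instead that $\rho(y)<2$ for some $y\in K_{i-1}$. We may assume $O\cap K_i\ne\emptyset$. Let $a=\inf(O\cap K_i)$. Then $\rho(a)\ge4$, so $\phi(a)\le C(\phi(a)-\phi(y))$. By (10), $p(a)\le C\omega_i\gamma(Y_i)$. Applying (7) to $[a,x_{2^{i+1}}]$ again gives (12).

The weights $2^{i+1}\omega_i^2$ are at most $4\kappa$. Their sum is at most $C\sum w_k^2$, because $w_k$ is nonincreasing. The intervals $Y_i$ with $i$ even have disjoint interiors, as do those with $i$ odd. By (6), (9) and (12),

$$
\int_O(U-U(0))\,p\le2p(O)+\sum_{i\ge1}2^{i+1}p(O\cap K_i)\le C\Gamma .
$$

Together with (11), this completes the proof. ∎

### A.3 Proof of Theorem 1

The real field with exponentiation is o-minimal (Wilkie, 1996). Consequently, derivatives of tame functions are tame, and a tame function of one variable is eventually monotone and of constant sign. In a tame family of functions of one variable, each member is monotone and of constant sign on each of a uniformly bounded number of intervals, which cover its domain up to finitely many points (van den Dries, 1998). A tame family also has finite pseudo-dimension (Laskowski, 1992).

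When $d=1$, the function $U''$ has constant sign near each infinity. Concavity on a half-line would contradict the sub-Gaussian tails. So $U$ is convex near each infinity, and $xU'(x)>0$ for large $|x|$.

**Part (a).** Replace $U'$ on a large interval by its linear interpolant. This produces a log-concave density $q_*$ with a $C^1$ potential. The ratio $\omega=q_*/p_*$ is positive and $C^1$, and $\omega'$ has compact support. In particular, $q_*$ also has finite $J$.

Let $p=\rho p_*\in\mathcal P$ and $D=D_{\mathcal S_1}(p)$. Indicators of half-lines are $L^2(p)$ limits of single neurons, so $\nu(I)^2\le Dp(I)$ for every half-line. Therefore

$$
\Big|\int_a^\infty\rho'q_*\Big|=\Big|\omega(a)\nu([a,\infty))+\int_a^\infty\omega'(y)\nu([y,\infty))\,dy\Big|\le C\sqrt{D\,p([a,\infty))},
$$

and likewise on the left. Thus $q=\rho q_*/\int\rho q_*$ satisfies hypothesis (ii) of Proposition 2 for the target $q_*$, with $CD$ in place of $D$. The Holley–Stroock comparison gives $\mathrm{KL}(p)\le C\,\mathrm{KL}(q\,\|\,q_*)\le CD$, with $C$ independent of $p$.

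**Part (b): reduction.** It suffices to find compactly supported Lipschitz functions $h$ with $S(h)^2/\mathrm{Var}_*h$ arbitrarily small. This ratio is unchanged by scaling $h$. Both conclusions then follow by applying Proposition 1 to a sufficiently small multiple of $h$.

**The case $d=1$, $J=\infty$.** Near $+\infty$, convexity gives $(1-F)/p_*\le1/U'$, and similarly near $-\infty$. After a reflection we may therefore assume $\int^\infty dx/U'=\infty$. Fix $a$ so large that $U'>0$ and $U''\ge0$ on $[a,\infty)$ and $p_*([a,\infty))\le\frac12$, with $U(a)\in\pi\mathbb Z$. For $b>a$ with $U(b)\in\pi\mathbb Z$, let

$$
h=\frac{\sin U}{\sqrt{p_*U'}}\,\mathbf 1_{[a,b]}.
$$

In the variable $u=U(x)$,

$$
\mathrm{Var}_*h\ge\tfrac12\mathbf E_*h^2=\tfrac12\int\frac{\sin^2u}{U'^2}\,du .
$$

This tends to infinity with $b$, since $1/U'^2$ is nonincreasing and $\int du/U'^2=\int dx/U'=\infty$.

We show that $S(h)$ stays bounded. For $f\in\bar{\mathcal F}$, put $G=f\sqrt{p_*/U'}$ and $\beta=\frac12(1-U''/U'^2)$. Then

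$$
\int G^2\,du\le\|f\|_*^2,\qquad\langle f,h'\rangle_*=\int G\,(\cos u+\beta\sin u)\,du .
$$

The function $U''/U'^2=-(1/U')'$ is tame and integrable on $[a,\infty)$, so it tends to zero. Hence $\beta$ is bounded. The functions $G$ and $\beta G$ range over tame families. Each is therefore monotone and of constant sign on at most $K$ intervals, with $K$ independent of $f$ and $b$.

On one such interval $I$, split off a piece of length $\min\{1,|I|\}$ at the end where $|G|$ is largest. This piece contributes at most $\|G\|_{L^2(I)}$ to $\int_IG\cos u\,du$. On the remainder $|G|\le\|G\|_{L^2(I)}$, so the second mean value theorem bounds its contribution by $2\|G\|_{L^2(I)}$. The same argument applies to $\beta G\sin u$. Summing over the intervals gives $S(h)\le C\sqrt K$.

For $d\ge2$ we use random signs.

**Lemma 1.** *Let $\mathcal F$ have pseudo-dimension at most $V$. Let $h_1,\dots,h_n$ be Lipschitz, with $\|\sum a_i\nabla h_i\|_*\le|a|$ for all $a\in\mathbb R^n$ and $\sum|\nabla h_i|\le A$ almost everywhere, where $A\ge2$. Then some signs $\xi_i=\pm1$ satisfy $S(\sum\xi_ih_i)^2\le C_dV\ln A$.*

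*Proof.* Let $\mathcal G=\{[f]_M:f\in\mathcal F,\ M\le A,\ \|[f]_M\|_*\le1\}$. Every $f\in\bar{\mathcal F}$ with $\|f\|_*\le1$ lies within $1/A$ of $[f]_A\in\mathcal G$ in $L^1(p_*)$.

By Haussler (1995), a class of $[-A,A]$-valued functions of pseudo-dimension at most $V$ has at most $e(V+1)(4eA/\delta)^V$ members that are $\delta$-separated in $L^1(p_*)$. Clipping at a fixed level does not increase the pseudo-dimension. Apply the bound to each coordinate of $[f]_A$ and discretize $M$. This shows that $\mathcal G$ contains a $1/A$-net of cardinality at most $\exp(C_dV\ln A)$.

Each $g$ in the net satisfies $\sum_i\langle g,\nabla h_i\rangle_*^2\le1$. Hoeffding's inequality and a union bound give signs with $|\langle g,\sum\xi_i\nabla h_i\rangle_*|\le C_d\sqrt{V\ln A}$ on the whole net. The two approximations add at most $2$. ∎

**The case $d=2$.** Let $\Omega$ be a square of side $R$ with $p_*(\Omega)\le\frac12$. Let $u_k$, $k\in\mathbb N^2$, be the orthonormal Dirichlet sine basis of $L^2(\Omega,dx)$, extended by zero, with frequencies $\omega_k=\pi|k|/R$. Put $\Lambda=1+\sup_\Omega|\nabla U|$ and

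$$
h_k=\frac{u_k}{2\omega_k\sqrt{p_*}}\qquad\text{for }\Lambda\le\omega_k\le N .
$$

For $u=\sum a_ku_k/(2\omega_k)$,

$$
\Big\|\sum a_k\nabla h_k\Big\|_*=\big\|\nabla u+\tfrac12u\nabla U\big\|_{L^2(dx)}\le\tfrac12|a|+\tfrac14|a|.
$$

Also $\sum|\nabla h_k|\le N^3$ for large $N$. Lemma 1 gives $h=\sum\xi_kh_k$ with $S(h)^2\le CV\ln N$. On the other hand, for large $N$,

$$
\mathrm{Var}_*h\ge\tfrac12\mathbf E_*h^2=\tfrac18\sum\omega_k^{-2}\ge cR^2\ln N .
$$

Here $c$ and $C$ are universal. The ratio is at most $CV/R^2$, and $R$ is arbitrary.

**The case $d\ge3$.** Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$. For $N\ge2$, apply Lemma 1 to the disjointly supported functions $cN^{d/2-1}\varphi(Nx-z)$, $z\in\{0,\dots,N-1\}^d$, with $A=CN^{d/2}$. We obtain $b_N=\sum_z\xi_z\varphi(Nx-z)$ with

$$
S(b_N)^2\le CVN^{2-d}\ln N,\qquad\mathrm{Var}_*b_N\asymp1,\qquad\|\nabla b_N\|_*\asymp N,\qquad\|\nabla^jb_N\|_\infty\le CN^j\quad(j\le2). \tag{13}
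$$

The variance bound uses $\int b_N\,dx=0$ and the positivity of $p_*$ on the unit cube. These estimates hold in every dimension. For $d\ge3$ they give $S(b_N)^2/\mathrm{Var}_*b_N\to0$. ∎

### A.4 Proof of Theorem 2

**Lower bounds in (a).** We may assume $J<\infty$. The indicator of a half-line is a bounded almost everywhere limit of networks with one logistic unit or two ReLUs. For $m<4$, Proposition 2(ii) therefore applies with $D=D_{\mathcal F}(p)$.

For $m\ge4$, let $r=\lfloor m/4\rfloor$. The field $\sum_{i\le r}\frac{\nu(I_i)}{p(I_i)}\mathbf 1_{I_i}$ lies in the $L^2(p)$ closure of either class. Using it in the definition of $D_{\mathcal F}(p)$ verifies hypothesis (i).

**Upper bound in (a).** We know that $\lambda(\mathcal R_m)\le2\mu$. On each cell $B_k$ of Section A.2, choose $h_k$ in the span of $\sin(j\pi(x-x_k)/w_k)$, $j=1,\dots,4$, extended by zero, such that

$$
\mathbf E_*h_k=\mathbf E_*h_k'=\mathbf E_*[xh_k']=0,\qquad\|h_k'\|_*=1 .
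$$

This is possible because there are three linear constraints in a four-dimensional space. Since $p_*$ varies by a factor $e$ on $B_k$, we have $\|h_k\|_*^2\ge cw_k^2$.

Let $h$ be the sum of finitely many $h_k$, from both sides. A function $f\in\mathcal R_m$ is affine on all but at most $m$ cells, and it is orthogonal to $h_k'$ on every cell where it is affine. Hence $|\langle f,h'\rangle_*|\le\sqrt m\,\|f\|_*$. For small $a$, the density $p=(1+ah)p_*$ therefore satisfies

$$
D_{\mathcal R_m}(p)\le2a^2m,\qquad\mathrm{KL}(p)\ge ca^2\sum w_k^2 .
$$

Exhausting the cells and using (5) gives $\lambda(\mathcal R_m)\le Cm/J$.

**Part (b).** If $J=\infty$, take $g_t=0$. Otherwise, for any density $p$ with finite KL divergence, let $D=-2\inf\mathcal L_p(f)$, where $\mathcal L_p$ is given by (2) and $f$ ranges over the compactly supported members of $\mathcal R_m$.

Suppose $D<\infty$. Testing with trapezoids gives $\nu([a,b])^2\le Dp([a,b])$ for all Lebesgue points $a<b$ of $p$. So $p$ has a continuous version. Sums of $\lfloor m/4\rfloor$ trapezoids then verify hypothesis (i) of Proposition 2. Whether or not $D$ is finite, we conclude that $D\ge4\lambda_0\mathrm{KL}(p)$, with $\lambda_0=c\min\{\mu,m/J\}$.

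If $p\ne p_*$, choose such an $f$ with $\mathcal L_p(f)<-\lambda_0\mathrm{KL}(p)$, and transport $p$ along it. Since $f$ is Lipschitz with compact support, the resulting curve is continuous in $L^1$, and a change of variables proves (1). The strict inequality persists for a short time, during which

$$
\frac d{dt}\mathrm{KL}(p_t)\le-\lambda_0\mathrm{KL}(p_t)-\tfrac12\|f\|_{p_t}^2 .
$$

If $p=p_*$, use $f=0$.

Consider the trajectories from $p_0$ on intervals $[0,\tau)$ that satisfy (4) and $\mathrm{KL}(p_t)\le e^{-\lambda_0t}\mathrm{KL}(p_0)$, ordered by extension. Zorn's lemma gives a maximal one. If its lifetime $\tau$ were finite, (4) would make $p_t$ Cauchy in the bounded Lipschitz metric as $t\uparrow\tau$. The limit would satisfy both inequalities, by lower semicontinuity of the KL divergence. The preceding step would then extend the trajectory, a contradiction. ∎

### A.5 Proof of Theorem 3

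**Part (a).** Let $h=aN^{-2}b_N$, with $b_N$ from (13) and $a$ a small constant. Then $p=(1+h-\mathbf E_*h)p_*$ lies in $\mathcal P_{\rm sm}$. Proposition 1(a) gives $\mathrm{KL}(p)\asymp N^{-4}$ and $D_{\mathcal F}(p)/\mathrm{KL}(p)\le CVN^{2-d}\ln N$. Take $N=\lfloor c\,\varepsilon^{-1/4}\rfloor$.

**Part (b).** Let $p\in\mathcal P_{\rm sm}$ have $\mathrm{KL}(p)\ge\varepsilon$. Put $D=D_{\mathcal B_m}(p)$ and $\chi=\|\rho-1\|_*$, so that $\chi^2\ge\mathrm{KL}(p)$.

By the Poincaré inequality, $(-\Delta+\nabla U\cdot\nabla)\psi=\rho-1$ has a solution for which $v=\nabla\psi$ satisfies $\|v\|_*^2\le\chi^2/\mu$. The integrated Bochner identity, extended from the core $C_c^\infty$, gives

$$
\|\nabla v\|_*^2=\chi^2-\mathbf E_*[v^\top\nabla^2U\,v]\le C\chi^2 .
$$

Moreover, $\chi^2=\langle v,\nabla\rho\rangle_*$.

Let $P_j$ be conditional expectation under $p_*$ with respect to the dyadic cubes of side $2^{-j}$, $j\ge0$. On each cube, $U$ differs from an affine function by at most $C$. The exponential of an affine function defines a product measure on the cube whose Poincaré constant is at most $4^{-j}/\pi^2$. Consequently,

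$$
\|u-P_ju\|_*\le C2^{-j}\|\nabla u\|_* .
$$

Expand

$$
\chi^2=\langle P_0v,P_0\nabla\rho\rangle_*+\sum_{j=1}^n\langle(P_j-P_{j-1})v,P_j\nabla\rho\rangle_*+\langle v-P_nv,\nabla\rho-P_n\nabla\rho\rangle_* .
$$

Using the bounds on $v$ and $\nabla^2\rho$ and dividing by $\chi$, we obtain

$$
\chi\le C\sum_{j=0}^n2^{-j}\|P_j\nabla\rho\|_*+C4^{-n}. \tag{14}
$$

Write $\nu(Q)=\int_Q\nabla\rho\,p_*$. The indicator of a cube is a bounded pointwise limit of one block of $\mathcal B_m$. Testing with $\sum_Q\frac{\nu(Q)}{p(Q)}\mathbf 1_Q$ shows that $\sum_Q|\nu(Q)|^2/p(Q)\le D$ for any $m$ disjoint cubes.

For an integer $R\ge1$, split the cubes of generation $j$ in $[-R,R]^d$ into groups of at most $m$. Use $p\le\frac32p_*$ on these cubes, and use $|\nabla\rho|\le1$ and the sub-Gaussian tails outside them. This gives

$$
\|P_j\nabla\rho\|_*^2=\sum_Q\frac{|\nu(Q)|^2}{p_*(Q)}\le\frac32D\Big(1+\frac{(2R)^d2^{jd}}m\Big)+Ce^{-cR^2}.
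$$

Choose $2^n\asymp\varepsilon^{-1/4}$ and $R\asymp\ln^{1/2}(1/\varepsilon)$ so that the terms of (14) not involving $D$ total at most $\sqrt\varepsilon/2\le\chi/2$. Since $d\ge3$, summing the geometric series yields

$$
\mathrm{KL}(p)\le\chi^2\le CD\Big(1+\frac{R^d\,2^{n(d-2)}}m\Big),
$$

which proves (b).

**Part (c).** Let $s=\max\{2,d/2\}$ and $h=aN^{-s}b_N$, with $a$ a small constant. Then $p_0\propto e^hp_*$ lies in $\mathcal P_{\rm sm}$, and

$$
\mathrm{KL}(p_0)\asymp N^{-2s},\qquad\|\nabla h\|_\infty^2\le CN^{2-d}.
$$

By Proposition 1(b) and (13),

$$
\mathrm{KL}(p_T)\ge\big(1-CVTN^{2-d}\ln N\big)\mathrm{KL}(p_0).
$$

Take $N=\lceil(C'VT\ln(VT))^{1/(d-2)}\rceil$ with $C'$ large. The bracket is then at least $\frac12$, which proves (c). ∎
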